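\documentclass[12pt]{amsart}

\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left\lvert#1\right\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{A short proof of Kolmogorov--Arnold stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dzhenzher and Freedman proved that the inner functions in the Kolmogorov--Arnold theorem can be chosen to withstand any prescribed countable set of homeomorphisms of the hidden space.
We prove this from scratch, in all dimensions, in about a page.
The point is that a generic curve which changes one coordinate at a time is an error-correcting code for the input.
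The shifted families of cubes, their covering lemma and the dense sequence of target functions used in the standard proof are not needed, and the homeomorphisms enter only in the last step.
The same proof weakens the rational independence of the weights to the distinctness of their subset sums, which is also necessary.
\end{abstract}

\maketitle

\section{Introduction}

In his 13th problem Hilbert expected that some functions of three variables cannot be composed from continuous functions of two.
Arnold \cite{Arnold} and Kolmogorov \cite{Kolmogorov} showed the opposite.
By their theorem (KA), addition and continuous functions of one variable suffice to express every continuous function on a cube.
The expression can be read as a neural network \cite{HechtNielsen}.
Its first layer is built once and for all, and sends $n$ inputs to $2n+1$ hidden neurons.
Only the outer function $g$ depends on the target $f$.

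Dzhenzher and Freedman \cite{DF} let an adversary distort the first layer by a homeomorphism.
They showed that if the adversary picks from a countable list known in advance, then a suitable first layer survives every pick, provided that $g$ may be chosen afterwards.
Their argument carries both the target and the adversary through the Baire category proof of KA due to Kahane \cite{Kahane} and Hedberg \cite{Hedberg}.

In this note we give a simpler proof, which does not assume KA in any form.
We ask the hidden layer only to remember its input.
Each neuron makes a guess at the input, all using the same decoder, and a majority of the guesses must be nearly right.
This is easy to arrange.
If the inner curve changes one coordinate at a time, then each of the $n$ inputs can confuse at most one neuron, which leaves a majority of $n+1$.
Neither the target nor the adversary takes part in this construction.

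\section{Background and statements}

Throughout, $I=[0,1]$, all maps are continuous, and all norms are maximum or supremum norms.
The index $i$ runs over $1,\ldots,n$, and the indices $j,k$ run over $1,\ldots,2n+1$.
The $j$-th coordinate of a map $h$ is written $h_j$.

The following is the main result of Dzhenzher and Freedman \cite[Theorem~2.1]{DF}.

\begin{theorem}[proved in \S\ref{s:proof-1}]\label{t:main}
Suppose that $n\geq2$, that $\gamma_1,\ldots,\gamma_n\in\R$ are rationally independent, and that $\mathcal H$ is a countable family of homeomorphisms of $\R^{2n+1}$.
Then some map $\phi\colon I\to I^{2n+1}$ has the following property.
For every $h\in\mathcal H$, every $f\colon I^n\to\R$ can be written as
\[
    f(x)=\sum_{j=1}^{2n+1} g\Bigl(\sum_{i=1}^n\gamma_i\,h_j\bigl(\phi(x_i)\bigr)\Bigr),\qquad x\in I^n,
\]
with a uniformly continuous $g\colon\R\to\R$.
\end{theorem}

Our proof uses only one consequence of rational independence:
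\begin{equation}\label{eq:sums}
    \text{the $2^n$ sums }\ \sum_{i\in A}\gamma_i,\quad A\subset\{1,\ldots,n\},\ \text{ are pairwise distinct.}\tag{$*$}
\end{equation}
So the theorem also holds, for example, for the weights $1,2,4,\ldots,2^{n-1}$.
For non-empty $\mathcal H$, condition \eqref{eq:sums} is necessary.
Indeed, if two different sets have the same sum, then their indicator vectors are two vertices of $I^n$ at which all the arguments of $g$ agree.

The same argument gives \cite[Theorem~2.2]{DF}, where each input has its own adversary.

\begin{theorem}[proved in \S\ref{s:proof-2}]\label{t:many}
For $n$ and $\mathcal H$ as above, some maps $\phi^1,\ldots,\phi^n\colon I\to I^{2n+1}$ have the following property.
For all $h^1,\ldots,h^n\in\mathcal H$, every $f\colon I^n\to\R$ can be written as
\[
    f(x)=\sum_{j=1}^{2n+1} g\Bigl(\sum_{i=1}^n h^i_j\bigl(\phi^i(x_i)\bigr)\Bigr),\qquad x\in I^n,
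\]
with a uniformly continuous $g\colon\R\to\R$.
\end{theorem}

\section{Proof of Theorem~\ref{t:main}}\label{s:proof-1}

Beyond elementary analysis we need only Baire's theorem: in a complete metric space, a countable intersection of open dense sets is dense.
Its use for KA is Kahane's idea \cite{Kahane}, and the iteration in Lemma~\ref{l:represent} is Kolmogorov's \cite{Kolmogorov}.
Further credits are given in \S\ref{s:related}.

A \emph{curve} is an element of the Banach space $X:=C(I,\R^{2n+1})$.
For a curve $\psi$ and $x\in I^n$ put
\[
    \psi_j[x]:=\gamma_1\psi_j(x_1)+\ldots+\gamma_n\psi_j(x_n).
\]
Call $\psi$ an \emph{$\eps$-code} if there is a uniformly continuous \emph{decoder} $d\colon\R\to I^n$ such that, for every $x\in I^n$,
\[
    \norm{d(\psi_j[x])-x}\leq\eps\quad\text{for at least $n+1$ indices $j$.}
\]

\begin{lemma}\label{l:codes}
For every $\eps>0$, the interior $U_\eps$ of the set of $\eps$-codes is dense in $X$.
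\end{lemma}

\begin{proof}
Take a curve $\psi$ and an integer $N\geq2/\eps$, and put $T:=\{0,\frac1N,\ldots,1\}$.
We construct a curve $\sigma\in U_\eps$ that tends to $\psi$ as $N\to\infty$.

First regard the values $\sigma_j(t)$, $t\in T$, as unknowns.
For $a\in T^n$, the expression $\sigma_j[a]$ is a linear form in them, and this form determines $a$.
Indeed, its coefficients at the unknowns with a given $t$ add up to $\sum_{i:\,a_i=t}\gamma_i$, which by \eqref{eq:sums} tells us which $a_i$ equal $t$.
Hence, by avoiding finitely many hyperplanes, we can choose each $\sigma_j(t)$ within $1/N$ of $\psi_j(t)$ so that
\[
    \sigma_j[a]\neq\sigma_k[b]\quad\text{for all $j,k$ and all distinct $a,b\in T^n$.}
\]
We may therefore set $d(\sigma_j[a]):=a$ for all $j$ and all $a\in T^n$.
Extend $d$ linearly between these finitely many points, and by constants beyond them.
This gives a Lipschitz map $d\colon\R\to I^n$.

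Next extend $\sigma$ from $T$ to $I$ by \emph{changing one coordinate at a time}.
That is, cut each segment $[t,t+\frac1N]$ between neighbours in $T$ into $2n+1$ equal parts.
On the $j$-th part let $\sigma_j$ go linearly from $\sigma_j(t)$ to $\sigma_j(t+\frac1N)$ while the other coordinates rest.
On the whole segment $\sigma_j$ stays between these two values, so $\sigma\to\psi$ as $N\to\infty$ by the uniform continuity of $\psi$.

Now let $x\in I^n$.
For each $i$, pick a part containing $x_i$ and discard the index of that part.
At least $n+1$ indices remain.
If $j$ is one of them, then for each $i$ we have $\sigma_j(x_i)=\sigma_j(a_i)$ with some $a_i\in T$ within $1/N$ of $x_i$.
Therefore
\[
    d(\sigma_j[x])=d(\sigma_j[a])=a,\qquad \norm{a-x}\leq 1/N\leq\eps/2.
\]
Since $d$ is Lipschitz, every curve close enough to $\sigma$ is an $\eps$-code with the same decoder.
Thus $\sigma\in U_\eps$.
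\end{proof}

\begin{lemma}\label{l:represent}
Let $\psi$ be an $\eps$-code for every $\eps>0$, and put $(Sg)(x):=\sum_j g(\psi_j[x])$.
Then every $f\colon I^n\to\R$ equals $Sg$ for some uniformly continuous $g\colon\R\to\R$.
\end{lemma}

\begin{proof}
Choose $\eps>0$ so that $\abs{f(x)-f(y)}\leq\frac{1}{2n+2}\norm f$ whenever $\norm{x-y}\leq\eps$.
Take a decoder $d$ for this $\eps$, and consider the uniformly continuous function $g_0:=\frac1{n+1}\,f\circ d$.
For each $x$, some $n+1$ terms of $(Sg_0)(x)$ add up to $f(x)$ with an error of at most $\frac1{2n+2}\norm f$.
The other $n$ terms contribute at most $\frac n{n+1}\norm f$ in absolute value.
So
\[
    \norm{g_0}\leq\norm f\quad\text{and}\quad\norm{f-Sg_0}\leq\lambda\norm f,
    \qquad\text{where }\lambda:=\tfrac{2n+1}{2n+2}<1.
\]
Repeat this step: starting with $f_0:=f$, obtain $g_r$ from $f_r$ in the same way, and put $f_{r+1}:=f_r-Sg_r$.
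Then $\norm{g_r}\leq\norm{f_r}\leq\lambda^r\norm f$.
Hence $\sum_r g_r$ converges uniformly to a uniformly continuous function $g$, and $Sg=\sum_r(f_r-f_{r+1})=f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $h\in\mathcal H$, the map $\phi\mapsto h\circ\phi$ is a homeomorphism of $X$, because $h$ and $h^{-1}$ are uniformly continuous on bounded sets.
So by Lemma~\ref{l:codes} the countably many sets
\[
    \{\phi\in X: h\circ\phi\in U_{1/m}\},\qquad h\in\mathcal H,\quad m=1,2,\ldots,
\]
are open and dense.
By Baire's theorem they have a common point $\phi$ in the non-empty open set of curves with values in $(0,1)^{2n+1}$.
For each $h\in\mathcal H$, Lemma~\ref{l:represent} applied to $\psi=h\circ\phi$ gives the required representation.
\end{proof}

\section{Proof of Theorem~\ref{t:many}}\label{s:proof-2}

Replace $X$ by $X^n$.
For $\psi=(\psi^1,\ldots,\psi^n)\in X^n$ put $\psi_j[x]:=\sum_i\psi^i_j(x_i)$, and define $\eps$-codes as before.

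In the proof of Lemma~\ref{l:codes} the unknowns are now $\sigma^i_j(t)$.
The form $\sigma_j[a]=\sum_i\sigma^i_j(a_i)$ determines $a$, since $a_i$ can be read off its only unknown with upper index $i$.
Choose the values and the decoder as before, and extend each $\sigma^i$ by changing one coordinate at a time.
Each $x_i$ again discards one index, so the rest of that proof is unchanged.
Lemma~\ref{l:represent} remains valid, since its proof does not use the formula for $\psi_j[x]$.

Finally, each of the countably many $(h^1,\ldots,h^n)\in\mathcal H^n$ gives a homeomorphism $(\phi^i)\mapsto(h^i\circ\phi^i)$ of $X^n$.
By Baire's theorem, some $n$-tuple of curves with values in $(0,1)^{2n+1}$ is sent into $\bigcap_m U_{1/m}$ by all these homeomorphisms.
Lemma~\ref{l:represent} finishes the proof.\qed

\section{Related work and positioning}\label{s:related}

The form of KA with one outer function is due to Lorentz \cite{Lorentz}, and the form with weights to Sprecher \cite{Sprecher}.
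The simplest earlier proof of KA known to us is that of Kahane and Hedberg \cite{Kahane,Hedberg}; for expositions see \cite{LGM,DS}.
The only earlier proof of Theorem~\ref{t:main} known to us is its adaptation in \cite{DF}.
Later papers treat discontinuous targets, taking Theorem~\ref{t:main} as given \cite{Dz-disc}, and outer functions that do not depend on a bounded or random translation \cite{Dz-bounded,Dz-random}.

Four things disappear from the proof in \cite{DF}.
The first three have nothing to do with the adversary, so the saving is present already for KA itself.
\begin{itemize}
    \item \emph{The $2n+1$ shifted families of intervals and cubes, and their covering lemma.}
    We use a single finite grid, and the majority comes from discarding one index per input.

    \item \emph{The target function in the Baire argument.}
    Being a code is a property of the curve alone.
    So we need neither a dense sequence in $C(I^n,\R)$ nor the step \cite[Lemma~3.2]{DF} that passes from this sequence to all targets.

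    \item \emph{The rational values of the inner functions.}
    General position suffices, and it leads to the exact condition \eqref{eq:sums}.

    \item \emph{The adversary in the openness and density arguments.}
    On the whole space $X$ it acts by a homeomorphism.
    So no construction has to be kept inside the possibly complicated set $h(I^{2n+1})$.
\end{itemize}

What remains has the following sources.
The count `$n+1$ against $n$' and the geometric series are Kolmogorov's, and his original construction also imposes on the inner functions a separation condition independent of $f$.
Our curve $\sigma$ is another description of the classical step-like inner functions: the intervals on which its coordinates rest are the classical intervals, which we never have to list or multiply.
Freedman \cite{Freedman} interprets this pattern through the sparsity of Jacobian minors.
The $\eps$-codes are modelled on the $\eps$-maps in Hurewicz's proof of the Menger--N\"obeling embedding theorem \cite[Chapter~V]{HW}.
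A Borel decoder, its composition with $f$ as the outer function, and values in general position on a single family of boxes occur in Dzhenzher's paper \cite{Dz-random}.
There the representation has one summand and holds almost everywhere.
Here continuous approximate decoders and the majority condition give a continuous $g$ and equality at every point.

\section{Conclusions}

The stability of KA comes down to two facts: a generic curve is a code of every accuracy, and homeomorphisms preserve genericity.
Countability of $\mathcal H$ is used only in applying Baire's theorem.

This hypothesis cannot simply be omitted, even if $\mathcal H$ consists of translations.
To see this, take any curve $\phi$.
Since $n\geq2$, the continuous function $x\mapsto\sum_j\phi_j[x]$ on $I^n$ takes the same value at some points $x\neq y$.
With indices taken modulo $2n+1$, the numbers $\phi_j[x]-\phi_{j+1}[y]$ then add up to zero.
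So there is $c\in\R^{2n+1}$ with
\[
    \phi_j[x]+c_j=\phi_{j+1}[y]+c_{j+1}\quad\text{for all }j.
\]
Let $h$ be the translation by $c/(\gamma_1+\ldots+\gamma_n)$; the denominator is non-zero by \eqref{eq:sums}.
For this $h$, the arguments of $g$ at $x$ are a cyclic permutation of those at $y$.
Hence no $f$ with $f(x)\neq f(y)$ can be represented.
The same example applies to Theorem~\ref{t:many}, with the notation of \S\ref{s:proof-2}, if $h^1$ is the translation by $c$ and the other $h^i$ are the identity.

Thus, with a single outer function, both theorems fail for the group of all translations.
In particular they fail for the full homeomorphism group, about which \cite[Question~5.1]{DF} asks.

\end{document}
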